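# Generalized Regression Trees without Cramér Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise-polynomial maximum likelihood estimation on data-dependent polyhedral partitions is studied for response models with a compact parameter interval. Chaudhuri, Lo, Loh and Yang (1995) proved uniform consistency of some local maximizer under conditions on the cells and a Cramér condition on the likelihood. We keep the conditions on the cells and ask how much of the Cramér condition is needed. Given two-sided Hellinger bounds and a bracketing bound, it suffices to control a Rényi divergence for parameter shifts in one direction. This yields finite-sample sup-norm bounds for every global maximizer and its derivatives.

More is proved for positive densities, continuous in the parameter, that have a concave loglikelihood or a monotone likelihood ratio. With one covariate, or with constant fits, a Hellinger lower bound alone suffices. For regular families of these two kinds, with nonconstant fits and shrinking cells, a local form of the Rényi bound is necessary and sufficient for consistency over all designs and partitions. This equivalence holds for three or more covariates, and for two if the fits are linear or the model is a location model.

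*Key words and phrases:* Consistency, Hellinger distance, log-concavity, maximum likelihood, monotone likelihood ratio, recursive partitioning, Rényi divergence.

## 1 Introduction: motivation and main ideas

Suppose that a response has density $f\{y|g(x)\}$ at the covariate value $x\in R^d$, with $f$ known and $g$ unknown. A generalized regression tree cuts the covariate space into cells, using the responses to place the cuts. It then fits a polynomial of degree $m$ in each cell by maximum likelihood.

Chaudhuri, Lo, Loh and Yang (1995), henceforth CLLY, showed that such fits can estimate $g$ and its derivatives uniformly, whatever algorithm produces the cells. Three of their hypotheses concern the cells. The fourth is of Cramér type: the support is fixed, and $\log f$ has three derivatives in the parameter, dominated by a function with an exponential moment. The conclusion concerns a suitable local maximizer and gives no rate.

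Related results exist for least squares (Chaudhuri, Huang, Loh and Yao 1994) and quantiles (Chaudhuri and Loh 2002). Wager and Walther (2015) and Bettinger, Portier and Saumard (2026) give finite-sample uniform bounds for local averages over data-dependent cells, with bounded or sub-Gaussian noise. Cattaneo, Feng and Shigida (2024) obtain optimal uniform rates and inference for general partitioning-based M-estimates. They treat a quasi-uniform partition as given, and assume a positive design density and smoothness and moment conditions on the derivative of the loss.

In density estimation, Wong and Shen (1995) bound the error of sieve maximum likelihood by Hellinger brackets and Rényi-type approximation errors. Kaji (2026) characterizes when the Hellinger distance controls the discrepancies that enter such proofs. Baraud, Birgé and Sart (2017) avoid these conditions by changing the estimator. These papers do not determine for which families the tree estimate itself is consistent.

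We prove three results, whose hypotheses are defined in Section 2.

1. Under Hellinger and bracketing bounds, a one-sided Rényi bound replaces the Cramér condition (Theorem 1). Neither derivatives of $\log f$ nor a common support are required. All global maximizers are covered, with rates.

2. If $d=1$ or $m=0$, ordered families need only a Hellinger lower bound (Theorem 2). Here "ordered" refers to a concave loglikelihood or a monotone likelihood ratio.

3. For regular ordered families, shrinking cells and $m\ge1$, a local one-sided Rényi bound is necessary as well as sufficient (Theorem 3). This is proved for $d\ge3$, and for $d=2$ when $m=1$ or the family is a location family.

The first result adapts the method of Wong and Shen to random cells. The other two are the main contribution. Together they show, for example, that trees with error density proportional to $\exp(-e^{y^2})$ are consistent with one covariate and can be inconsistent with two.

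The difficulty is that $g$ is not a polynomial, so the model in each cell is slightly wrong. An extreme response can then heavily penalize every polynomial near $g$. If this happens in only one direction, a small shift of the polynomial avoids the penalty. On a line, a distant polynomial can always be moved toward $g$ at all design points simultaneously, so the penalty does not matter. In the plane no such movement need exist, and a few groups of extreme responses can determine the fit.

Section 2 gives the conditions on $f$ and some examples. Sections 3 and 4 treat sufficiency and necessity. Proofs are in the Appendix.

## 2 Conditions on the response distribution

Let $f_s=f(\cdot|s)$ be densities with respect to a measure $\mu$, indexed by a compact interval $J$. Suprema of $f_s$ over intervals are assumed measurable. The letters $c$ and $K$ denote positive constants that may change from line to line. Put
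$$h^2(s,s')=\int(\sqrt{f_s}-\sqrt{f_{s'}})^2d\mu,\qquad \rho_w(s,s')=E_s\{f_s(Y)/f_{s'}(Y)\}^w-1\quad(w>0),$$
with $\rho_w(s,s')=\infty$ if $s'\notin J$. Thus $w^{-1}\log(1+\rho_w)$ is the Rényi divergence of order $1+w$. For $I\subset J$, define
$$\Delta_w(I,r)=\min_{\sigma=\pm1}\ \sup\{\rho_w(s,s+\sigma r'):s\in I,\ 0\le r'\le r\}.$$
Only the more favorable direction of shift enters $\Delta_w$. Fix $\alpha\in(0,2]$.

**Condition A** *For $s,s'\in J$, $h^2(s,s')\ge c|s-s'|^\alpha$.*

**Condition B** *For $s,s'\in J$, $h^2(s,s')\le K|s-s'|^\alpha$. Also, for $0<\eta\le1/2$, $J$ can be partitioned into at most $\eta^{-K}$ intervals $V$ with*
$$\int\sup_{s\in V}f_s\,d\mu\le1+\eta. \tag{1}$$

**Condition R** *For each compact $J_0$ in the interior of $J$, there is $w>0$ such that $\Delta_w(J_0,r)=O(r^\alpha)$ as $r\to0$.*

For $m\ge1$, the following weaker version lets the direction vary with $s$.

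**Condition R$_m$** *For each compact $J_0$ in the interior of $J$, there is $w>0$ such that $\Delta_w(I,\ell^m)=O(\ell^{\alpha m})$ as $\ell\to0$, uniformly over intervals $I\subset J_0$ of length at most $\ell$.*

Call the family *ordered* if $f(y|s)$ is positive and continuous in $s$ for every $y$, and one of the following holds:

- $\log f(y|s)$ is concave in $s$ for every $y$;
- $f(y|s')/f(y|s)$ is nondecreasing in $y$ whenever $s<s'$ (monotone likelihood ratio).

Call it *regular* if $s\mapsto\sqrt{f_s}$ is a one-to-one, continuously differentiable map into $L_2(\mu)$ with nonvanishing derivative. A regular ordered family satisfies Conditions A and B with $\alpha=2$, by compactness and Lemma 1 below.

### 2.1 Location models

Let $f_s(y)=f_0(y-s)$. Conditions R and R$_m$ then coincide. Condition A always holds with $\alpha=2$, by Plancherel's identity, Fatou's lemma and compactness. The family is ordered if $f_0$ is positive and log-concave, and regular if its Fisher information is finite. The Laplace family has both properties, although its loglikelihood is not differentiable.

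For standard exponential errors, $h^2(s,s+r)=2(1-e^{-|r|/2})$, and the integral in (1) is one plus the length of $V$. For small $r>0$, we have $\rho_w(s,s+r)=\infty$ but $\rho_w(s,s-r)=e^{wr}-1$. Conditions A, B and R therefore hold with $\alpha=1$.

### 2.2 Binary and Poisson models

Suppose the mean is a continuous function of $s$, interior to its natural range, with difference quotients bounded below by a positive constant. The family is then ordered and satisfies Condition A with $\alpha=2$. If the mean is also Lipschitz, Conditions B and R hold, with $w=1$. The link need not be differentiable.

## 3 Consistency of function estimates

Let $C\subset R^d$ be compact. Assume that $g$ is $m$ times continuously differentiable on a neighborhood of $C$ and maps $C$ into the interior of $J$. The design $X_1,\ldots,X_n$, $n\ge2$, is arbitrary and may change with $n$. We condition on it if it is random. The responses are independent, and $Y_i$ has density $f_{g(X_i)}$. Probabilities are outer probabilities where necessary.

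A *cell* $t$ is an intersection of at most $M$ open or closed half-spaces that lies in $C$, has diameter $\delta(t)>0$, and contains $N_t\ge1$ design points. Let $\bar X_t$ be the mean of these points, and write $\|\cdot\|_t$ for the supremum norm on $t$. For a multi-index $u$ of order $[u]\le m$, let $D^u$ be the corresponding derivative. Let $\Gamma_i$ have entries $(u!)^{-1}\delta(t)^{-[u]}(X_i-\bar X_t)^u$. Let $\lambda_t\le1$ be the smallest eigenvalue of $N_t^{-1}\sum_{X_i\in t}\Gamma_i\Gamma_i^T$.

All polynomials below have degree at most $m$. Call $P$ *admissible* on $t$ if $P(X_i)\in J$ whenever $X_i\in t$, and put
$$l_t(P)=\sum_{X_i\in t}\log f\{Y_i|P(X_i)\}.$$
An *estimate* $\hat P_t$ is any admissible polynomial whose loglikelihood is within $\log n$ of the supremum. This includes all exact maximizers. Finally, let $b_t=\min_P\|P-g\|_t$.

**Theorem 1** *Suppose Conditions A and B hold, and let $w>0$. There is $K$, depending only on the family, $d,m,M$ and $w$, with the following property. For each $v>0$, with probability at least $1-e^{-v}$, every cell $t$ and every estimate satisfy*
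$$\lambda_t\|\hat P_t-g\|_t^\alpha\le K\left[b_t^\alpha+\{b_t^\alpha\,\Delta_w(g(t),2b_t)\}^{1/2}+\frac{\log n+v}{N_t}\right]. \tag{2}$$

**Theorem 2** *Suppose the family is ordered and satisfies Condition A, and that $d=1$ or $m=0$. Put $o_t=\delta(t)^m\sup_{x,x'\in t}|g^{(m)}(x)-g^{(m)}(x')|$. There is $K$, depending only on the family, $d,m$ and $M$, such that for each $v>0$, with probability at least $1-e^{-v}$, every cell and every estimate satisfy*
$$\lambda_t\|\hat P_t-g\|_t^\alpha\le K\left(o_t^\alpha+\frac{\log n+v}{N_t}\right). \tag{3}$$

Theorem 2 has no moment condition and no upper bound on the Hellinger distance.

Now let $T_n$ be any data-dependent partition of $C$ into cells. Let $P_t^0$ be the Taylor polynomial of $g$ at $\bar X_t$. For $\alpha=2$, the next three conditions are those of CLLY.

**Condition 1** $\max_{t\in T_n}\delta(t)^{-m}\|g-P_t^0\|_t\to0$ *in probability.*

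**Condition 2** $\min_{t\in T_n}N_t\delta(t)^{\alpha m}/\log n\to\infty$ *in probability.*

**Condition 3** $\min_{t\in T_n}\lambda_t$ *is bounded away from zero in probability.*

We say that the cells *shrink* if $\max_{t\in T_n}\delta(t)\to0$ in probability. This implies Condition 1.

**Corollary 1** *Assume Conditions 1–3 and A, and one of the following:*

*(i) Conditions B and R hold;*

*(ii) $m\ge1$, Conditions B and R$_m$ hold, and the cells shrink;*

*(iii) the family is ordered, and $d=1$ or $m=0$.*

*Then, for every $[u]\le m$,*
$$\max_{t\in T_n}\ \sup_{\hat P_t}\|D^u\hat P_t-D^ug\|_t\xrightarrow{P}0. \tag{4}$$

**Remark 1.** Suppose the derivatives of order $m$ are Hölder with exponent $\beta-m\in(0,1]$. Suppose also that Condition 3 holds, $\delta(t)\asymp(\log n/n)^{1/(\alpha\beta+d)}$ and $N_t\ge cn\delta(t)^d$. In cases (i) and (iii), the two theorems and Lemma 4 bound the left side of (4) by
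$$O_P\{(\log n/n)^{(\beta-[u])/(\alpha\beta+d)}\}.$$
For $\alpha=2$ this is the optimal uniform rate of Stone (1982).

**Remark 2.** For $g$ as above, the theorem of CLLY is a special case. Let $\xi=\log(f_{s+r}/f_s)(Y)$. Their Cramér condition gives $-E_s\xi\asymp r^2$ for small $r$. Expanding the exponential and using $E_se^\xi=1$ gives, for fixed $\gamma$,
$$E_se^{\gamma\xi}=1+\gamma(1-\gamma)E_s\xi+O(|r|^3).$$
The choices $\gamma=1/2$ and $\gamma=-1$ show that $h^2\asymp r^2$ locally and that Condition R holds. Their envelope gives (1).

If the family is identifiable, Condition A follows by compactness, and Corollary 1 covers every global maximizer. Otherwise, maximize over the polynomials within a small fixed distance of $g$ at the design points. The proof of Theorem 1 applies unchanged. The resulting bound places the maximizer in the interior of this set with probability tending to one, so it is a consistent local maximizer.

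## 4 Necessity of the tail condition

Throughout this section $\alpha=2$. Call a family *tree-consistent* for $(d,m)$ if (4) holds for all $C$, $M$ and $g$, all designs, and all partitions with shrinking cells that satisfy Conditions 2 and 3.

**Theorem 3** *Let the family be regular and ordered, and let $d\ge2$ and $m\ge1$. If $d=2$ and $m\ge2$, assume also that it is a location family. Then it is tree-consistent for $(d,m)$ if and only if Condition R$_m$ holds.*

*If Condition R$_m$ fails, a counterexample exists with one fixed $g$ on a cube and with partitions formed by recursive binary splits. Along a subsequence, with probability tending to one, there is a cell on which every estimate misses $\partial^mg/\partial x_1^m$ by at least $1/2$.*

For a concave loglikelihood, local maximizers are global. In that case even the weaker conclusion of CLLY fails when Condition R$_m$ does.

**Corollary 2** *Consider the location family with error density $e^{-\phi}$, where $\phi$ is finite and convex on $R$, with right derivative $\phi'$.*

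*(a) It is tree-consistent if $d=1$ or $m=0$.*

*(b) If $d\ge2$, $m\ge1$ and the Fisher information is finite, it is tree-consistent if and only if $|\phi'(y)|=O\{\phi(y)\}$ in at least one of the two limits $y\to\infty$ and $y\to-\infty$.*

For $\phi(y)=e^{y^2}+\text{const}$, the loglikelihood is analytic and concave, and its derivatives have moments of all orders. Nevertheless, consistency can fail for every $d\ge2$ and $m\ge1$. Replacing $e^{y^2}$ by $1+y^2$ for $y>0$ restores consistency in all dimensions, although the Cramér condition still fails.

**Remark 3.** Theorem 3 concerns the class of designs and partitions just defined. Its counterexample uses a special design and oblique splits, and does not show failure for a particular splitting algorithm. For $d=2$ and $m\ge2$ outside location families, we prove only the sufficiency of Condition R$_m$.

## Appendix: proofs

For a set $A$ of indices, $l_A$ denotes the corresponding loglikelihood. We abbreviate $P(X_i)$ and $g(X_i)$ to $P_i$ and $g_i$.

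**Lemma 1** *The bracketing part of Condition B holds in each of two cases: (a) $f(y|s)$ is continuous in $s$ and $h^2(s,s')\le K|s-s'|^\alpha$ with $\alpha>1$; (b) the family is ordered with a monotone likelihood ratio.*

**Proof:** (a) Let $V$ have length $|V|$ and left endpoint $a$. Dyadic chaining bounds the $L_2$ norm of $\sup_{s\in V}|\sqrt{f_s}-\sqrt{f_a}|$ by
$$K\sum_{j\ge0}\{2^j(2^{-j}|V|)^\alpha\}^{1/2}\le K|V|^{\alpha/2}.$$
Intervals of equal, polynomially small length therefore suffice.

(b) Fix $y_0$ and put $p_s=f_s/f_s(y_0)$. For each $y$, $p_s(y)$ is monotone in $s$. If $a$ is the left endpoint of $J$, then $W(s)=\int|p_s-p_a|d\mu$ is finite, continuous and nondecreasing, and $\int|p_{s'}-p_s|d\mu=|W(s')-W(s)|$.

Split $J$ into $O(1/\eta)$ intervals on each of which $W$ increases by at most $\eta$. On one such interval, with left endpoint $s$, put $I_s=\int p_sd\mu=1/f_s(y_0)\ge c$. The integral in (1) is at most $(I_s+\eta)/(I_s-\eta)\le1+K\eta$ for small $\eta$. Rescaling $\eta$ completes the proof. ∎

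Part (a) of the next lemma is a simple form of the bracketing inequality of Wong and Shen (1995).

**Lemma 2** *Assume the bracketing part of Condition B, and fix a set $A$ of $N$ indices.*

*(a) With probability at least $1-e^{-v}$, all admissible $P$ satisfy*
$$l_A(P)-l_A(g)\le-\sum_{i\in A}h^2(P_i,g_i)+K(\log2N+v).$$

*(b) Let the family be ordered with a monotone likelihood ratio, and fix an admissible $S$. The same statement holds with $S$ in place of $g$, for all admissible $P$ such that $S_i$ lies between $g_i$ and $P_i$ for each $i\in A$.*

**Proof:** Put $s_i=g_i$ in (a) and $s_i=S_i$ in (b). Take $\eta=(2N)^{-2}$ in (1), and classify the polynomials under consideration by the intervals containing their values $P_i$. The class of $P$ is determined by its position relative to polynomially many hyperplanes in a coefficient space of fixed dimension. Hence there are at most $(2N)^K$ classes.

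For one class $\mathcal P$, let $\bar f_i=\sup_{P\in\mathcal P}f_{P_i}$. Then
$$E\{\bar f_i(Y_i)/f_{s_i}(Y_i)\}^{1/2}\le\int(\bar f_if_{s_i})^{1/2}d\mu.$$
This is immediate if $s_i=g_i$. If $s_i>g_i$, the ratio is nondecreasing in $y$, and $f_{s_i}$ is stochastically larger than $f_{g_i}$ (Lehmann 1955). The case $s_i<g_i$ is symmetric.

For each $P\in\mathcal P$, we have $\int(\sqrt{\bar f_i}-\sqrt{f_{P_i}})^2d\mu\le\eta$. The last integral is thus at most $1-h^2(P_i,s_i)/2+\sqrt\eta$. By independence,
$$E\prod_{i\in A}\{\bar f_i(Y_i)/f_{s_i}(Y_i)\}^{1/2}\le\exp\Big\{\tfrac12-\tfrac12\sup_{P\in\mathcal P}\sum_{i\in A}h^2(P_i,s_i)\Big\}.$$
Markov's inequality and a union bound over the classes finish the proof. ∎

The next bound is close to Theorem 5 of Wong and Shen (1995); see also Kaji (2026).

**Lemma 3** *Let $Z=f_s(Y)/f_{s'}(Y)$ with $Y\sim f_s$, and let $h=h(s,s')$. Then $E(Z^{1/2};Z\le4)\le1+Kh^2$. If $\rho_w=\rho_w(s,s')$ is finite, then $\rho_{w/2}\le Kh\rho_w^{1/2}$, where $K$ depends only on $w$.*

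**Proof:** Put $U=1-Z^{-1/2}$. Then $EU=h^2/2$, $EU^2\le h^2$ and $\Pr(Z>4)\le4h^2$. Let $\Phi_w=Z^w-1-2wU\ge0$. On $\{Z\le4\}$, Taylor's theorem gives $\Phi_w\le KU^2$. The case $w=1/2$ yields the first assertion.

On $\{Z>4\}$ we have $cZ^w\le\Phi_w\le Z^w$. Since $E\Phi_w=\rho_w-wh^2$, it follows that $wh^2\le\rho_w$ and $E(Z^w;Z>4)\le K\rho_w$. By the Cauchy–Schwarz inequality,
$$\rho_{w/2}\le Kh^2+E(Z^{w/2};Z>4)\le Kh^2+Kh\rho_w^{1/2}\le Kh\rho_w^{1/2}.\qquad∎$$

**Lemma 4** *Let $\omega$ be a common modulus of continuity on $C$ of the derivatives of $g$ of order $m$. For a cell with $\lambda_t>0$ and $\delta=\delta(t)$, a polynomial $Q$, $[u]\le m$ and $0<\epsilon\le1$,*
$$\lambda_t\|Q\|_t^\alpha\le KN_t^{-1}\sum_{X_i\in t}|Q_i|^\alpha, \tag{5}$$
$$\|D^u(Q-g)\|_t\le K\lambda_t^{-1/2}(\epsilon\delta)^{-[u]}\{\|Q-g\|_t+(\epsilon\delta)^m\omega(\epsilon\delta)\}. \tag{6}$$

**Proof:** Expansion in the basis that defines $\Gamma_i$ gives
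$$\lambda_t\delta^{2[u]}\|D^uQ\|_t^2\le KN_t^{-1}\sum_{X_i\in t}Q_i^2. \tag{7}$$
Taking $u=0$ and using $Q_i^2\le\|Q\|_t^{2-\alpha}|Q_i|^\alpha$ proves (5).

For $x\in t$, let $P_x$ be the Taylor polynomial of $g$ at $x$. Apply (7) to $x'\mapsto(Q-P_x)\{x+\epsilon(x'-x)\}$. By convexity of $t$, this polynomial is bounded on $t$ by $\|Q-g\|_t+K(\epsilon\delta)^m\omega(\epsilon\delta)$. Its derivative at $x$ is $\epsilon^{[u]}D^u(Q-g)(x)$, which proves (6). ∎

The following lemma is the reason that one dimension is special. It rests on sign-preserving decomposition into elementary vectors (Rockafellar 1969). The use of such decompositions with separable concave objectives is familiar from proximity theorems in optimization (Hochbaum and Shanthikumar 1990).

**Lemma 5** *Let $d=1$ or $m=0$, and let $\mathcal X$ be a finite subset of a cell with at least $m+1$ points. Let $\tau_-$ and $\tau_+$ be the extreme values of $g^{(m)}/m!$ on the convex hull of $\mathcal X$. Put $o=(\operatorname{diam}\mathcal X)^m(\tau_+-\tau_-)$, with $0^0=1$. For $Z\subset\mathcal X$ of size $m$, put $\Pi_Z(x)=\prod_{z\in Z}(x-z)$.*

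*(a) Every polynomial $P$ has a representation*
$$P-g=H+\sum_{j=0}^m\gamma_j\Pi_{Z_j}\quad\text{on }\mathcal X,$$
*where $|H|\le o$ and each term on the right lies pointwise between $0$ and $P-g$.*

*(b) There is a set of at most $2|\mathcal X|^m$ polynomials, each within $o$ of $g$ on $\mathcal X$, with this property: whenever $\max_{\mathcal X}|P-g|>(m+2)o$, one of them lies between $g$ and $P$ throughout $\mathcal X$.*

**Proof:** Let $I_Z$ be the interpolant of $g$ on $Z$ of degree less than $m$, with $I_\emptyset=0$. For $x\in\mathcal X\setminus Z$, Newton's formula gives
$$g(x)=I_Z(x)+g[Z,x]\Pi_Z(x),\qquad g[Z,x]\in[\tau_-,\tau_+]. \tag{8}$$
In particular, a polynomial interpolating $g$ at $m+1$ points of $\mathcal X$ is within $o$ of $g$ on $\mathcal X$.

Consider the polynomials $S$ for which $S-g$ is nonnegative, nonpositive or zero at each point of $\mathcal X$, according as $P-g$ is positive, negative or zero there. They form a polyhedron in $R^{m+1}$ that contains $P$ and contains no line. By the Minkowski–Weyl and Carathéodory theorems (Schrijver 1986, Chapters 7 and 8), $P=V+\sum_{j=0}^mQ_j$. Here $V$ is a convex combination of vertices, and each $Q_j$ lies on an extreme ray of the recession cone or is zero.

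A vertex has $m+1$ independent active constraints, so it interpolates $g$ at $m+1$ points. Thus $H=V-g$ satisfies $|H|\le o$. An extreme ray has $m$ independent active constraints, so $Q_j=\gamma_j\Pi_{Z_j}$. At each point, all terms have the weak sign of $P-g$ and sum to it. This proves (a).

For (b), use the polynomials $S_{Z,\pm}=I_Z+\tau_\pm\Pi_Z$, which are within $o$ of $g$ by (8). If $\max|P-g|>(m+2)o$, then some $|\gamma_j|$ exceeds $\tau_+-\tau_-$. Choose $Z=Z_j$ and the sign of $\gamma_j$. By (8), $S_{Z,\pm}-g$ lies between $0$ and $\gamma_j\Pi_{Z_j}$. ∎

**Proof of Theorem 1:** As in CLLY, we use the fact that cells cut out at most $(n+1)^{(d+1)M}$ sets of indices (Vapnik and Chervonenkis 1971). It suffices to treat one such set $A$, of size $N$, and then replace $v$ by $v+K\log n$.

Let $P^*$ minimize $\max_{i\in A}|P_i-g_i|$, with minimum $b$. Put $\Delta=\Delta_w(\{g_i:i\in A\},2b)$. For every cell with index set $A$, we have $b\le b_t$ and $\Delta\le\Delta_w(g(t),2b_t)$. We may assume that $\Delta$ is finite.

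Let $\sigma$ attain the minimum defining $\Delta$, and put $S=P^*+\sigma b$. Then $0\le\sigma(S_i-g_i)\le2b$, and $S$ is admissible. Lemma 3 and Condition B give
$$E\exp[(w/2)\{l_A(g)-l_A(S)\}]\le\exp\{KN(b^\alpha\Delta)^{1/2}\}.$$
Every estimate satisfies $l_A(\hat P)\ge l_A(S)-\log n$. Markov's inequality, Lemma 2(a) and Condition A now show that, with probability at least $1-e^{-v}$,
$$N^{-1}\sum_{i\in A}|\hat P_i-g_i|^\alpha\le K\{(b^\alpha\Delta)^{1/2}+(\log n+v)/N\}.$$
To obtain (2), apply (5) to the difference between $\hat P$ and the best uniform approximation to $g$ on $t$. ∎

**Proof of Theorem 2:** Again fix $A$, and let $\mathcal X$ be its set of distinct design points. If $|\mathcal X|\le m$, then $\lambda_t=0$ and there is nothing to prove. Otherwise Lemma 5 applies, with $o\le o_t$. Since $b_t\le o_t$, the last step of the preceding proof reduces (3) to
$$\sum_{i\in A}|\hat P_i-g_i|^\alpha\le K(No^\alpha+\log n+v). \tag{9}$$

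Suppose first that the loglikelihood is concave. Put $W=K_1(\log n+v)$. For each $Z$, consider the two multiples $Q$ of $\Pi_Z$ with $\sum_{i\in A}|Q_i|^\alpha=W$. Retain those for which all $g_i+Q_i$ belong to $J$. For each of them, Markov's inequality for the square root of the likelihood ratio gives
$$\Pr\{l_A(g+Q)-l_A(g)\ge-\log n\}\le\sqrt n\,e^{-cW/2}.$$
There are at most $2n^m$ such $Q$. For large $K_1$, with probability at least $1-e^{-v}$, none of these events occurs.

Decompose $\hat P-g$ by Lemma 5(a). Suppose some term has $\sum_{i\in A}|\gamma_j\Pi_{Z_j}(X_i)|^\alpha\ge W$. Then one of the retained $Q$ lies between $0$ and $\hat P-g$ on $\mathcal X$. The polynomial $\hat P-Q$ is admissible, and concavity at each observation gives
$$l_A(g+Q)-l_A(g)\ge l_A(\hat P)-l_A(\hat P-Q)\ge-\log n.$$
This has been excluded. All these sums are therefore below $W$, and (9) follows.

Suppose next that the likelihood ratio is monotone. By Lemma 1(b), we may apply Lemma 2(b) simultaneously to all admissible members of the set in Lemma 5(b). If $\max_{\mathcal X}|\hat P-g|\le(m+2)o$, then (9) is immediate. Otherwise some member $S$ lies between $g$ and $\hat P$, and so is admissible. Then
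$$-\log n\le l_A(\hat P)-l_A(S)\le-\sum_{i\in A}h^2(\hat P_i,S_i)+K(\log n+v).$$
Condition A and $|S_i-g_i|\le o$ give (9). ∎

**Proof of Corollary 1:** Take $v=\log n$. All orders below are uniform over $T_n$. Condition 1 gives $b_t=o_P\{\delta(t)^m\}$.

In case (i), the term involving $\Delta_w$ in (2) is $O_P(b_t^\alpha)$. In case (ii), $g(t)$ is an interval of length at most $K\delta(t)$, so $\Delta_w(g(t),2b_t)=O_P\{\delta(t)^{\alpha m}\}$. In case (iii), apply (6) to $P_t^0$, letting $n\to\infty$ and then $\epsilon\to0$. This shows that the oscillation of $g^{(m)}$ on $t$ tends to zero, so $o_t=o_P\{\delta(t)^m\}$.

In every case, Conditions 2 and 3 yield $\|\hat P_t-g\|_t=o_P\{\delta(t)^m\}$. Another application of (6), with the same order of limits, proves (4). ∎

**Proof of Theorem 3:** Sufficiency is Corollary 1(ii). Suppose that Condition R$_m$ fails.

*Step 1: scales.* There is a compact $J_0$ in the interior of $J$ with the following property. For each large $k$, there are $\ell=\ell_k\in(0,1/k]$, points $s^+,s^-\in J_0$ with $|s^+-s^-|\le\ell$, and numbers $r^\pm\in(0,\ell^m]$, such that
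$$\rho_{1/k}(s^\sigma,s^\sigma+\sigma r^\sigma)>2\ell^{2m},\qquad\sigma=\pm. \tag{10}$$
In a location family we take $s^+=s^-$. Passing to a subsequence, assume $s^\pm\to s_\infty$. Constants below do not depend on $k$.

Define
$$\varepsilon(a)=\sup_{0<|s-s'|\le a}(s-s')^{-2}\Pr\nolimits_s(f_s>4f_{s'}).$$
We claim that $\varepsilon(a)\to0$ as $a\to0$. By compactness, it suffices to consider sequences $s,s'\to s_0$. With $D=\{f_s>4f_{s'}\}$,
$$\Pr\nolimits_s(D)\le4\int_D(\sqrt{f_s}-\sqrt{f_{s'}})^2d\mu.$$
Hence $\Pr_{s_0}(D)\to0$. The difference quotients of $\sqrt{f_s}$ converge in $L_2$ to the derivative at $s_0$. The integral of the squared derivative over $D$ tends to zero, because $f_{s_0}>0$. This proves the claim.

Choose $\kappa=\kappa_k\to\infty$ so slowly that
$$\kappa^{2m}=o(k),\qquad\kappa\ell\le\sqrt\ell,\qquad\kappa^{2m}\varepsilon(\ell^{1/4})\to0.$$
Put $\delta=\kappa\ell$ and $\theta=\kappa^{-1/3}$.

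*Step 2: sites.* Write $z=(z_1,\ldots,z_d)$ and $q(z)=z_1^m-z_2$. Let $p=(m+1)(m+2)/2$, and choose
$$\zeta_j=(\tau_j,\tau_j^m,0,\ldots,0),\qquad1=\tau_1<\cdots<\tau_p=2.$$
On this curve, the monomials of degree at most $m$ in $(z_1,z_2)$ give exactly $p-1$ distinct powers of $\tau$. The only coincidence is between $z_1^m$ and $z_2$. By Descartes' rule of signs, a polynomial in $(z_1,z_2)$ vanishing at any $p-1$ of the $\zeta_j$ is a multiple of $q$. Consequently there are numbers $c_j$, all nonzero, with
$$\sum_{j=1}^pc_jQ(\zeta_j)=0\quad\text{for every polynomial }Q. \tag{11}$$
Let $\sigma_j$ be the sign of $c_j$. For $m=1$, normalize these signs to $(-,+,-)$. With $e_2,e_3$ denoting coordinate vectors, define the sites
$$x_j=\zeta_j-\sigma_j\theta e_2+\sigma_j\theta^2e_3,\qquad j\le p,$$
omitting the last term when $d=2$. Then $q(x_j)=\sigma_j\theta$.

Add fixed sites $x_{p+1},\ldots,x_R$ as follows. Take $\binom{m+d}{d}$ distinct points on the arc $z_2=2^m+5-z_1^2$, $1\le z_1\le2$, in the $(z_1,z_2)$ plane. Displace them slightly in $R^d$ so that they are unisolvent, meaning that no nonzero polynomial vanishes on all of them.

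Before displacement, and at $\theta=0$, all sites are extreme points of the convex region between the two arcs. The one exception is $x_2$ when $m=1$. Hence there are fixed linear functionals $\psi_j$ such that, for small $\theta>0$,
$$\psi_j(x_j)>\psi_j(x_i)\qquad(i\ne j). \tag{12}$$
In the exceptional case, take $\psi_2=q$. In all other cases, (12) also holds at $\theta=0$.

*Step 3: the function $g$.* Put $\bar s=(s^++s^-)/2$ and $s^*=(s^+-s^-)/2$. Define an affine function by
$$F_k(x)=\begin{cases}\bar s+s^*\,(e_3^Tx)/(\theta^2\delta),&d\ge3,\\ \bar s+s^*q(x)/(\theta\delta),&d=2,\ m=1,\\ \bar s,&\text{otherwise}.\end{cases}$$
Then $F_k(\delta x_j)=s^{\sigma_j}$ for $j\le p$. The gradient of $F_k$ tends to zero, since $|s^*|\le\theta^3\delta$. Let $\chi$ be a fixed smooth function of compact support that equals $-\sigma_j$ near $\zeta_j$. Set
$$G_k(x)=F_k(x)+\delta^m(q+\theta\chi)(x/\delta).$$
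Let $q^\circ$ be the homogeneous part of $q$ of degree $m$. Then $G_k\to s_\infty+q^\circ$ in $C^m$ on bounded sets. Moreover, $q^\circ$ is invariant under translation along a line through the origin.

Let $C$ be a cube centered at the origin, small enough that $s_\infty+q^\circ$ maps it into the interior of $J$. Choose disjoint balls in $C/2$ with centers $a_i$ on that line. Choose smooth cutoffs $\chi_i$ supported in these balls and equal to one near $a_i$. For a sufficiently rapidly increasing sequence $k(i)$, the series
$$g=s_\infty+q^\circ+\sum_i\chi_i\,\{G_{k(i)}(\cdot-a_i)-s_\infty-q^\circ\}$$
converges in $C^m$ and maps $C$ into the interior of $J$. We may also arrange that $g=G_{k(i)}(\cdot-a_i)$ on the cube $B$ with center $a_i$ and half-side $(2^m+6)\delta_{k(i)}$.

Restrict attention to $k=k(i)$, and use the coordinates $z=(x-a_i)/\delta$ on $B$. In these coordinates, write $F$ for the affine function. For the rest of the proof, $g_j$ and $F_j$ denote the values of $g$ and $F$ at $x_j$. We have
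$$g_j=F_j=s^{\sigma_j}\quad(j\le p),\qquad|g_j-F_j|\le K\delta^m\quad(j>p).$$
In the original coordinates, the $m$th derivative of $g$ in the first variable is $m!+o(1)$ on $B$.

*Step 4: rare samples.* Let $L$ be large, depending on $k$, and put $N=\lceil L/\ell^{2m}\rceil$. For a sample of size $\nu_j$ from $f_{g_j}$, let $\Lambda_j(s)$ be the loglikelihood ratio of $s$ against $g_j$. We choose $\nu_j\le N$, with equality for $j>p$, so that for each $j$ the following hold jointly with probability at least $e^{-3L}$:
$$\Lambda_j(s)\le-\nu_jh^2(s,g_j)+KL\qquad(s\in J), \tag{13}$$
$$\Lambda_j(F_j)\ge-K\kappa^{2m}L, \tag{14}$$
$$\Lambda_j(s)\le-kL/2+KL\qquad\text{if }j\le p\text{ and }\sigma_j(s-g_j)\ge\ell^m. \tag{15}$$
Take $L\ge\log2N$. By Lemma 2(a) for constant fits, (13) fails with probability at most $e^{-3L}$.

For $j\le p$, (14) is trivial. Put $s'=g_j+\sigma_jr^{\sigma_j}$ and $\xi=\log(f_{g_j}/f_{s'})(Y)$. By (10), there is a finite $T$ with
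$$a=\log E(e^{\xi/k};|\xi|\le T)>\ell^{2m}.$$
Tilt the distribution of $Y$ by the density $e^{\xi/k-a}1\{|\xi|\le T\}$. The tilted mean $\bar a$ of $\xi/k$ is at least $a$, since $\bar a-a$ is a Kullback–Leibler divergence. Take $\nu_j=\lceil L/\bar a\rceil\le N$.

For large $L$, the event $kL/2\le\sum\xi\le3kL/2$ has tilted probability at least $1/2$, by the law of large numbers. Its original probability is therefore at least $e^{-3L/2}/2\ge e^{-2L}$. On this event, $\Lambda_j(s')\le-kL/2$. In the concave case, (15) follows because $\Lambda_j(g_j)=0$. In the monotone case, it follows from Lemma 2(b) with $S=s'$, outside an event of probability $e^{-3L}$.

For $j>p$, let $E_0$ be the event that no observation has $f_{g_j}>4f_{F_j}$. Since $N\delta^{2m}\le2\kappa^{2m}L$, Step 1 gives, for large $k$,
$$\Pr(E_0)\ge\exp\{-K\varepsilon(\ell^{1/4})\kappa^{2m}L\}\ge e^{-L}.$$
The first assertion of Lemma 3 gives
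$$\Pr\{E_0,\ \Lambda_j(F_j)<-y\}\le\exp(-y/2+K\kappa^{2m}L).$$
For $y$ a sufficiently large multiple of $\kappa^{2m}L$, this is at most $e^{-3L}$. For every $j$, the required probability is thus at least $e^{-2L}-2e^{-3L}\ge e^{-3L}$.

*Step 5: design and partition.* Form $G=\lceil e^{4RL}\rceil$ independent groups, each containing a sample for every site. Call a group *good* if (13)–(15) hold at all its sites. The probability that no group is good is at most $\exp(-e^{RL})$.

We now give the groups distinct locations. For each $j$, take a ball outside the half-space $\{\psi_j\le\psi_j(x_j)\}$ that touches it at $x_j$. Place $G$ distinct copies of the site on its surface near $x_j$, one for each group. The closed tangent half-space at a copy, on the side away from the ball, contains that copy and no other copy of $x_j$. By (12), it contains all copies of the other sites if the displacements are small enough.

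For fixed $k$ and $L$, the joint law of the responses converges in total variation to the undisplaced law as the displacements vanish. Each $\Lambda_j$, still defined relative to $g_j$, is continuous. We can therefore choose displacements smaller than $\theta^2\delta^m$ such that, with probability tending to one, some group is good with $F$ in (14) evaluated at its own copies. This only enlarges $K$.

Divide $C$ by coordinate cuts into boxes with sides of order $\delta$, one of which is $B$. Select the first good group, or the first group if none is good. Cut $B$ successively along the boundaries of its $R$ half-spaces, taking $j=2$ last when $m=1$. The remaining cell $t$ contains the selected group and no other. Every cell has at most $2d+R$ faces.

At $\theta=0$ and zero displacement, each site is interior to $B$ and to all earlier half-spaces. The piece removed at each cut therefore contains a fixed ball in the $z$ coordinates, for all large $k$ and every choice of group. In each of these balls, and in each box other than $B$, place a scaled copy of a fixed unisolvent set. Take $GN$ observations at each of its points.

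Every cell now has diameter of order $\delta$ and at least $N$ observations. In every cell, each point of a uniformly unisolvent set carries at least a fixed fraction of the observations. For $t$, this set consists of the copies of $x_{p+1},\ldots,x_R$. Hence Condition 3 holds.

The sample size satisfies $n\le K\delta^{-d}GN$, so $\log n\le KL$ for large $L$. In every cell, the ratio in Condition 2 is then at least $c\kappa^{2m}\to\infty$. Choose $L=L_k$ so that the sample sizes increase. For all other sample sizes, use regular grids with slowly shrinking cells.

*Step 6: failure of the estimate.* Suppose the selected group is good, and denote its sites by $x_j'$. Comparison with the admissible polynomial $F$ gives
$$\sum_j\Lambda_j\{\hat P_t(x_j')\}\ge-K\kappa^{2m}L.$$
By (13), each term separately has a lower bound of the same form.

For $j>p$, (13) and Condition A give $|\hat P_t(x_j')-g_j|\le K\delta^m$. By unisolvence, $Q=(\hat P_t-F)/\delta^m$ has bounded coefficients as a polynomial in $z$.

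For $j\le p$, (15) and $\kappa^{2m}=o(k)$ give $\sigma_j\{\hat P_t(x_j')-g_j\}<\ell^m\le\theta^3\delta^m$. Expanding about $\zeta_j$, we obtain
$$\sigma_jQ(\zeta_j)-\theta\,\partial_2Q(\zeta_j)\le K\theta^2,\qquad j\le p. \tag{16}$$
In particular, $\sigma_jQ(\zeta_j)\le K\theta$. By (11), these numbers sum to zero with positive weights $|c_j|$, so all of them are $O(\theta)$. Step 2 then shows that the restriction of $Q$ to the $(z_1,z_2)$ plane is $\gamma q+O(\theta)$, coefficient by coefficient, for some number $\gamma$.

Thus $\partial_2Q(\zeta_j)=-\gamma+O(\theta)$. Multiplying (16) by $|c_j|$, summing and using (11) gives $\gamma\le K\theta$. In the original coordinates, the $m$th derivative of $\hat P_t$ in the first variable is therefore at most $o(1)$. That of $g$ is $m!+o(1)$. This proves the theorem. ∎

**Proof of Corollary 2:** Part (a) follows from Corollary 1(iii) and Section 2.1. For (b), we determine when Condition R holds and apply Theorem 3.

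Suppose $\phi'(y)=O\{\phi(y)\}$ as $y\to\infty$; the other tail is symmetric. Let $Y$ have density $e^{-\phi}$, and put $\xi=\phi(Y+r)-\phi(Y)$ for $0\le r\le1$. Gronwall's inequality in the right tail, and convexity elsewhere, give $\xi\le Kr\{1+|\phi(Y)|\}$. Since $Ee^{-\xi}=1$,
$$\rho_1(s,s-r)=E(e^\xi+e^{-\xi}-2)\le4E(1-e^{-\xi/2})^2+E(\xi^2e^\xi;\xi>0).$$
The first term is $4h^2(s,s-r)=O(r^2)$. The second is $O(r^2)$ for small $r$, because $\int(1+|\phi|)^2e^{-\phi/2}dy<\infty$. Hence Condition R holds.

Conversely, suppose $\phi'(y_k)/\phi(y_k)\to\infty$ for some $y_k\to\infty$. For $y\in[y_k-r/2,y_k]$ and large $k$, we have $\phi(y)\le\phi(y_k)$ and $\phi(y+r)-\phi(y)\ge r\phi'(y_k)/2$. For all $w,r>0$, therefore,
$$1+\rho_w(s,s-r)\ge(r/2)\exp\{wr\phi'(y_k)/2-\phi(y_k)\}\to\infty.$$
If the ratio is also unbounded in the left tail, the opposite shift has infinite divergence too, and Condition R fails. ∎

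## References

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation, *Inventiones Mathematicae* **207**: 425–517.

Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits, arXiv:2606.28641.

Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators, arXiv:2409.05715.

Chaudhuri, P., Huang, M.-C., Loh, W.-Y. and Yao, R. (1994). Piecewise-polynomial regression trees, *Statistica Sinica* **4**: 143–167.

Chaudhuri, P., Lo, W.-D., Loh, W.-Y. and Yang, C.-C. (1995). Generalized regression trees, *Statistica Sinica* **5**: 641–666.

Chaudhuri, P. and Loh, W.-Y. (2002). Nonparametric estimation of conditional quantiles using quantile regression trees, *Bernoulli* **8**: 561–576.

Hochbaum, D. S. and Shanthikumar, J. G. (1990). Convex separable optimization is not much harder than linear optimization, *Journal of the ACM* **37**: 843–862.

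Kaji, T. (2026). The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm, arXiv:2601.17860.

Lehmann, E. L. (1955). Ordered families of distributions, *Annals of Mathematical Statistics* **26**: 399–419.

Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$, *in* R. C. Bose and T. A. Dowling (eds), *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, Chapel Hill, pp. 104–127.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*, Wiley, Chichester.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression, *Annals of Statistics* **10**: 1040–1053.

Vapnik, V. N. and Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities, *Theory of Probability and Its Applications* **16**: 264–280.

Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests, arXiv:1503.06388.

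Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs, *Annals of Statistics* **23**: 339–362.
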